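\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bp}{\mathbf{P}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\bY}{\bar Y}
\newcommand{\bZ}{\bar Z}

\title{A Short Existence Proof for Risk-sensitive Nonzero-sum\\
Stochastic Differential Games with Unbounded Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hamad\`ene and Mu on the existence of a
Nash equilibrium point for a Markovian risk-sensitive game on a finite horizon,
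and of a solution to its quadratic system of backward stochastic differential
equations. The assumptions are theirs: the diffusion coefficient is
uncontrolled, Lipschitz and bounded with bounded inverse, the drift has linear
growth, the costs have growth of order $\gamma<2$, and the generalized Isaacs
condition holds with continuous equilibrium Hamiltonians. The proof needs no
heat kernel estimate, no $L^q$-domination condition and no higher moment of a
Girsanov density. Compactness comes from the fact that the transition
probabilities between two given times all have the same null sets, which we
check by a direct coupling.
\end{abstract}

\noindent\textbf{Keywords}: risk-sensitive game; Nash equilibrium point;
backward stochastic differential equations; coupling by change of measure.

\medskip
\noindent\textbf{AMS subject classification}: 49N70; 60H10; 91A15.

\section{Introduction}

Two players act, through controls $u$ and $v$, on the drift of a diffusion
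\[
dx_t=f(t,x_t,u_t,v_t)\,dt+\sigma(t,x_t)\,dB_t,\qquad t\le T,
\]
understood in the weak sense. Player $i$ pays
\[
J^i(u,v)=\E\Big[\exp\theta\Big\{\int_0^Th_i(s,x_s,u_s,v_s)\,ds+g^i(x_T)\Big\}\Big].
\]
The parameter $\theta$ measures aversion to risk, and we normalize it to $1$
(see Remark~\ref{rem:ext}). A \emph{Nash equilibrium point} is a pair of
controls from which neither player gains by deviating alone. One finds such a
pair by solving a system of backward stochastic differential equations (BSDEs)
whose generator is quadratic in $Z$ and merely continuous.

El Karoui and Hamad\`ene \cite{EH} solved this problem for bounded $f$.
Hamad\`ene and Mu \cite[Theorems 3.1 and 4.1]{HM} allowed $f$ to grow linearly
and the costs to grow like $|x|^\gamma$ with $\gamma<2$, under a nondegeneracy
assumption on $\sigma$ and a generalized Isaacs condition. Their proof follows
the method of Hamad\`ene, Lepeltier and Peng \cite{HLP}. The generator is
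approximated by Lipschitz ones, a weak limit of the generators is extracted, and
weak convergence is upgraded to strong convergence by an $L^q$-domination
property of the transition laws. That property is deduced from Aronson's
two-sided Gaussian estimates \cite{Ar}. Domination is also the tool in
\cite{HM0,DFH} and in the recent infinite-horizon work \cite{HSW}. By other
means, Xing and \v{Z}itkovi\'c \cite{XZ} treat Markovian quadratic systems with
locally H\"older terminal data, using parabolic regularity theory, and Fan, Hu
and Tang \cite{FHT} treat non-Markovian systems under conditions on the
increments of the generator. Neither kind of regularity is assumed in \cite{HM}.

In this article we prove the two theorems of \cite{HM} again, under their
assumptions (A1)--(A3), which are recalled in Section~2. We keep from
\cite{HLP,EH,HM} the exponential transform, the Lipschitz approximation and the
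principle of passing from weak to strong convergence through the Markov
property. The proof becomes simpler in three places.
\begin{enumerate}
\item We take weak limits of the \emph{solutions at fixed times}, and not of the
generators. The solutions have a common pointwise bound, so they can be tested
against a density about which no estimate is known. Absolute continuity
therefore suffices (Lemma~\ref{lem:compact}), and it has a short direct proof
(Lemma~\ref{lem:null}). Aronson's estimates and $L^q$-domination are no longer
needed.
\item One moment estimate, proved by Gronwall's lemma under the controlled
probability, gives all the integrability and both bounds on $Y$
(Lemma~\ref{lem:moment}). It replaces Haussmann's $L^p$ estimate of Girsanov
densities \cite{Ha}, the auxiliary BSDEs and the comparison theorem.
\item The equilibrium property follows from the martingale optimality principle
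\cite{DV} and a single use of It\^o's formula. We do not solve a BSDE for each
pair of controls, and we use no local time.
\end{enumerate}
The statement of Lemma~\ref{lem:null} is known. Its proof is a version of Wang's
coupling by change of measure \cite{Wa}, which extends that of \cite{ATW}; we
write it in a variable that removes the singular drift.
Lemma~\ref{lem:compact} is in the spirit of the Aubin--Lions lemma. Apart from
textbook stochastic calculus, the only results we quote are the existence and
the Markovian representation of solutions of Lipschitz BSDEs.

Section~2 describes the game. Section~3 contains the moment estimate and shows
that a solution of the BSDE system yields an equilibrium. Section~4 constructs
the solution.

\section{Formulation of the risk-sensitive game}

Fix $T>0$. Let $B$ be an $m$-dimensional Brownian motion on
$(\Omega,\cf,\bp)$, with augmented natural filtration $(\cf_t)_{t\le T}$. We
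write $\cl^p$ for the space of progressively measurable processes with
$\|\varphi\|_p^p:=\E\int_0^T|\varphi_t|^pdt<\infty$. The variables $z^i$ and the
processes $Z^i$ are row vectors.

\medskip
\noindent\textbf{Assumption (A1).} The function
$\sigma:[0,T]\times\R^m\to\R^{m\times m}$ is Borel, its values are invertible,
and for all $t,x,x'$,
\[
|\sigma(t,x)-\sigma(t,x')|\le C_1|x-x'|,\qquad
|\sigma(t,x)|+|\sigma^{-1}(t,x)|\le C_\sigma .
\]

Let $X^{t,x}$ be the solution of
\begin{equation}\label{sde}
X^{t,x}_s=x+\int_t^s\sigma(r,X^{t,x}_r)\,dB_r,\qquad t\le s\le T.
\end{equation}
It is a strong Markov process, and we denote the law of $X_s^{t,x}$ by
$\mu(t,x;s,\cdot)$. We fix $x_0\in\R^m$ and set $X=X^{0,x_0}$ and
$\mu_s=\mu(0,x_0;s,\cdot)$.

Let $U_1,U_2$ be compact metric spaces. The set $\cm_i$ of \emph{admissible
controls} of player $i$ consists of the progressively measurable $U_i$-valued
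processes.

\medskip
\noindent\textbf{Assumption (A2).} The $\R^m$-valued function $f(t,x,u,v)$ and
the real functions $h_i(t,x,u,v)$ and $g^i(x)$, $i=1,2$, are Borel. For some
$\gamma\in(1,2)$, the functions $f/(1+|x|)$, $h_i/w$ and $g^i/w$ are bounded,
where
\[
w(x):=1+|x|^\gamma .
\]

In \cite{HM}, $f$ and $h_i$ are also assumed continuous in $(u,v)$; we shall
not use this. Since (A2) remains true when $\gamma$ is increased within $(1,2)$,
nothing is lost by using a single exponent throughout. We fix $K>0$ such that
\begin{equation}\label{K}
|\sigma^{-1}f|\le K(1+|x|),\qquad |h_i|\le Kw(x),\qquad |g^i|\le Kw(x).
\end{equation}

For a progressively measurable $\R^m$-valued process $\beta$ such that
\begin{equation}\label{beta}
|\beta_t|\le K(1+|X_t|),\qquad t\le T,
\end{equation}
we put
\[
\zeta^\beta=\exp\Big\{\int_0^T\beta_t^\top dB_t-\frac12\int_0^T|\beta_t|^2dt\Big\},
\qquad d\bp^\beta=\zeta^\beta d\bp,\qquad B^\beta=B-\int_0^\cdot\beta_t\,dt .
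\]
Lemma~\ref{lem:moment} shows that $\bp^\beta$ is a probability, so $B^\beta$ is
a $\bp^\beta$-Brownian motion by Girsanov's theorem. For
$(u,v)\in\cm_1\times\cm_2$ take
$\beta_t=\sigma^{-1}(t,X_t)f(t,X_t,u_t,v_t)$ and write $\E^{u,v}$ for
$\E^\beta$. Under $\bp^\beta$ the process $X$ has drift $f(t,X_t,u_t,v_t)$. The
\emph{costs} are
\[
J^i(u,v)=\E^{u,v}\Big[\exp\Big\{\int_0^Th_i(t,X_t,u_t,v_t)\,dt+g^i(X_T)\Big\}\Big],
\qquad i=1,2.
\]
An admissible pair $(\hat u,\hat v)$ is a \emph{Nash equilibrium point} if
\[
J^1(\hat u,\hat v)\le J^1(u,\hat v)\quad\text{and}\quad
J^2(\hat u,\hat v)\le J^2(\hat u,v)\qquad\text{for all }(u,v)\in\cm_1\times\cm_2 .
\]
The \emph{Hamiltonians} are
$H_i(t,x,p,u,v)=p\,\sigma^{-1}(t,x)f(t,x,u,v)+h_i(t,x,u,v)$.

\medskip
\noindent\textbf{Assumption (A3).}
(i) \emph{Generalized Isaacs condition.} There are Borel functions $u^*$ and
$v^*$ of $(t,x,z^1,z^2)\in[0,T]\times\R^{3m}$, with values in $U_1$ and $U_2$,
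such that the functions $H_i^*(t,x,z^1,z^2):=H_i(t,x,z^i,u^*,v^*)$ satisfy, for
all $(u,v)\in U_1\times U_2$,
\[
H_1^*(t,x,z^1,z^2)\le H_1(t,x,z^1,u,v^*),\qquad
H_2^*(t,x,z^1,z^2)\le H_2(t,x,z^2,u^*,v).
\]
Here $u^*$ and $v^*$ are evaluated at $(t,x,z^1,z^2)$.

(ii) For each $(t,x)$, the functions $H_1^*$ and $H_2^*$ are continuous in
$(z^1,z^2)$.

\medskip
By \eqref{K} we have
\begin{equation}\label{growth}
|H_i^*(t,x,z^1,z^2)|\le K(1+|x|)|z^i|+Kw(x).
\end{equation}

\section{The risk-sensitive game and its BSDE}

We begin with the moment estimate. Its first assertion is Bene\v{s}'s criterion
\cite{Be}. Set
\[
\Lambda_t=\sup_{t\le s\le T}w(X_s).
\]

\begin{lemma}\label{lem:moment}
Assume (A1) and let $\gamma\in(1,2)$. For every $\beta$ satisfying
\eqref{beta}, $\bp^\beta$ is a probability. For every $\lambda>0$ there is a
constant $C_\lambda$, independent of $\beta$ and $t$, such that
\begin{equation}\label{moment}
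\E^\beta\big[e^{\lambda\Lambda_t}\,\big|\,\cf_t\big]\le e^{C_\lambda w(X_t)}
\quad\text{a.s.},\qquad t\le T.
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\bp^\beta$ is a probability. For $s\ge t$,
\[
X_s=X_t+\int_t^s\sigma(r,X_r)\beta_r\,dr+M_s,\qquad
M_s=\int_t^s\sigma(r,X_r)\,dB^\beta_r .
\]
Let $M^*=\sup_{t\le s\le T}|M_s|$. Gronwall's lemma gives
$\sup_{s\ge t}|X_s|\le C(1+|X_t|+M^*)$, and hence
$\Lambda_t\le C'(w(X_t)+(M^*)^\gamma)$, with constants depending only on
$K,C_\sigma,T,\gamma$. Each coordinate of $M$ has quadratic variation at most
$C_\sigma^2T$. By the exponential martingale inequality,
\[
\bp^\beta(M^*\ge a\,|\,\cf_t)\le 2m\exp\big(-a^2/(2mC_\sigma^2T)\big),\qquad a>0.
\]
As $\gamma<2$ and $w\ge1$, this proves \eqref{moment}.

For a general $\beta$, the process $\beta^k_t=\beta_t1_{\{|X_t|\le k\}}$ is
bounded, so the above applies to it. On $A_k=\{\sup_t|X_t|\le k\}$ we have
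$\zeta^{\beta^k}=\zeta^\beta$ a.s. Thus
$1\ge\E[\zeta^\beta]\ge\bp^{\beta^k}(A_k)$, and the last term tends to $1$ by
\eqref{moment} at $t=0$ and Markov's inequality.
\end{proof}

The BSDE system of the game is, for $i=1,2$ and $t\le T$,
\begin{equation}\label{bsde}
Y^i_t=g^i(X_T)+\int_t^T\Big\{H_i^*(s,X_s,Z^1_s,Z^2_s)+\frac12|Z^i_s|^2\Big\}ds
-\int_t^TZ^i_s\,dB_s .
\end{equation}
A \emph{solution} consists of continuous adapted real processes $Y^i$ and
progressively measurable $\R^m$-valued processes $Z^i$, with
$\int_0^T|Z^i_s|^2ds<\infty$ a.s., that satisfy \eqref{bsde}. We look for one
such that, for some Borel functions $\varpi^i$ and some constant $c$,
\begin{equation}\label{markov}
\bp\text{-a.s.},\ \forall t\le T,\ \ Y^i_t=\varpi^i(t,X_t);\qquad
|\varpi^i(t,x)|\le c\,(1+|x|^\gamma)\ \text{ for all }(t,x).
\end{equation}

\begin{theorem}\label{th:nash}
Assume (A1)--(A3), and let $(Y^i,Z^i)_{i=1,2}$ be a solution of \eqref{bsde}
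satisfying \eqref{markov}. Then
$(\hat u_t,\hat v_t)=(u^*,v^*)(t,X_t,Z^1_t,Z^2_t)$ is admissible and is a Nash
equilibrium point. Moreover $J^i(\hat u,\hat v)=e^{Y^i_0}$.
\end{theorem}

\begin{proof}
The pair is admissible because $u^*$ and $v^*$ are Borel. Let $u\in\cm_1$, let
$\beta$ be the process associated with $(u,\hat v)$, and set
\[
S_t=\exp\Big\{Y^1_t+\int_0^th_1(s,X_s,u_s,\hat v_s)\,ds\Big\}.
\]
It\^o's formula gives
\[
dS_t=S_t\big\{H_1(t,X_t,Z^1_t,u_t,\hat v_t)-H_1^*(t,X_t,Z^1_t,Z^2_t)\big\}dt
+S_tZ^1_t\,dB^\beta_t .
\]
By (A3)-(i) the drift is nonnegative, and it vanishes if $u=\hat u$.
Furthermore $0<S_t\le e^{(c+KT)\Lambda_0}$, which is $\bp^\beta$-integrable by
Lemma~\ref{lem:moment}. Localization and dominated convergence yield
\[
e^{Y^1_0}=S_0\le\E^{u,\hat v}[S_T]=J^1(u,\hat v),
\]
with equality for $u=\hat u$. The argument for the second player is the same.
\end{proof}

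\section{Existence of solutions for the Markovian BSDE}

\subsection{Null sets and compactness}

\begin{lemma}\label{lem:null}
Assume (A1) and let $0\le t<s\le T$. The measures $\mu(t,x;s,\cdot)$,
$x\in\R^m$, all have the same null sets. In particular, each of them is
absolutely continuous with respect to $\mu_s$.
\end{lemma}

\begin{proof}
Fix $x,x'$ and write $\xi=X^{t,x}$. Consider on $[t,s]$ the equation
\[
V_r=\frac{x'-x}{s-t}
+\int_t^r\frac{\sigma(q,\xi_q+(s-q)V_q)-\sigma(q,\xi_q)}{s-q}\,dB_q ,
\]
the integrand being taken as $0$ at $q=s$. The coefficient vanishes at $V=0$ and
is $C_1$-Lipschitz in $V$, uniformly in $(q,\omega)$. So the equation has a
solution that is continuous on the closed interval $[t,s]$. The process
$\xi'_r=\xi_r+(s-r)V_r$ satisfies
\[
\xi'_t=x',\qquad \xi'_s=\xi_s,\qquad d\xi'_r=\sigma(r,\xi'_r)\,dB_r-V_r\,dr .
\]
Let $\tau_k=\inf\{r\ge t:|V_r|\ge k\}\wedge s$. The process
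$\eta_r=\sigma^{-1}(r,\xi'_r)V_r1_{\{t\le r<\tau_k\}}$ is bounded, so
$\hat B=B-\int_0^\cdot\eta_r\,dr$ is a Brownian motion under a probability
$\mathbf Q$ equivalent to $\bp$. Let $\hat\xi$ solve
$d\hat\xi_r=\sigma(r,\hat\xi_r)\,d\hat B_r$ with $\hat\xi_t=x'$. Under
$\mathbf Q$, the law of $\hat\xi_s$ is $\mu(t,x';s,\cdot)$. By pathwise
uniqueness, $\hat\xi=\xi'$ on $[t,\tau_k]$. Hence $\mu(t,x';s,A)=0$ implies
\[
\bp(\xi_s\in A,\ \tau_k=s)\le\bp(\hat\xi_s\in A)=0 .
\]
Almost surely $\tau_k=s$ for all large $k$, so $\mu(t,x;s,A)=0$. This proves the
first claim. The second follows from
$\mu_s=\int\mu(t,x;s,\cdot)\,\mu_t(dx)$.
\end{proof}

\begin{lemma}\label{lem:compact}
Assume (A1) and let $\gamma\in(1,2)$, $c>0$. Let $\varsigma^n$ be real Borel
functions with $|\varsigma^n(t,x)|\le e^{cw(x)}$, and let $(F^n)$ be bounded in
$\cl^{3/2}$. Suppose that the processes $Y^n_t=\varsigma^n(t,X_t)$ satisfy
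\begin{equation}\label{dpp}
Y^n_t=\E\Big[Y^n_s+\int_t^sF^n_r\,dr\,\Big|\,\cf_t\Big],\qquad t\le s\le T .
\end{equation}
Then $(Y^n)$ has a subsequence that converges in $\cl^3$.
\end{lemma}

\begin{proof}
By a diagonal extraction, we may assume that $e^{-cw}\varsigma^n(s,\cdot)$
converges weak$^*$ in $L^\infty(\mu_s)$ for every rational $s\in(0,T)$. Fix such
an $s$ and any $t<s$. By Lemma~\ref{lem:null}, $\mu(t,x;s,\cdot)$ has a density
$p_x$ with respect to $\mu_s$. Since $\E[e^{cw(X_s)}]<\infty$ by
Lemma~\ref{lem:moment}, we have $e^{cw}p_x\in L^1(\mu_s)$ for $\mu_t$-a.e.\ $x$.
For these $x$,
\[
\int\varsigma^n(s,x')\,\mu(t,x;s,dx')
=\int\big(e^{-cw}\varsigma^n(s,\cdot)\big)\,\big(e^{cw}p_x\big)\,d\mu_s
\]
converges. By the Markov property, $\E[Y^n_s|\cf_t]$ therefore converges a.s.
It is dominated by $\E[e^{c\Lambda_0}|\cf_t]$, so it converges in $L^1(\bp)$.
Now \eqref{dpp} and H\"older's inequality give
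\[
\limsup_{n,k\to\infty}\E|Y^n_t-Y^k_t|\le2(s-t)^{1/3}\sup_n\|F^n\|_{3/2}.
\]
Letting $s\downarrow t$, we see that $(Y^n_t)$ is Cauchy in $L^1(\bp)$ for every
$t<T$. Finally $|Y^n|\le e^{c\Lambda_0}$, which has moments of all orders. So
$(Y^n)$ is Cauchy in $\cl^1$ by dominated convergence and is bounded in $\cl^5$.
Hence it is Cauchy in $\cl^3$.
\end{proof}

\subsection{Existence of solutions for BSDE \eqref{bsde}}

We recall the classical Lipschitz case. Below, $y=(y^1,y^2)\in\R^2$ and
$z=(z^1,z^2)\in\R^{2m}$.

\begin{lemma}\label{lem:lip}
Assume (A1). Let $\phi(x)$ and $G(t,x,y,z)$ be bounded Borel $\R^2$-valued
functions, with $G$ Lipschitz in $(y,z)$ uniformly in $(t,x)$. Then the BSDE
\[
Y_t=\phi(X_T)+\int_t^TG(s,X_s,Y_s,Z_s)\,ds-\int_t^TZ_s\,dB_s
\]
has a solution with $Y$ continuous and bounded and $Z\in\cl^2$. There is a Borel
function $\varsigma$ such that, a.s., $Y_t=\varsigma(t,X_t)$ for all $t\le T$.
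\end{lemma}

\begin{proof}
A square integrable solution exists by \cite{PP}. By \cite[Theorem 4.1]{EPQ},
$(Y_t,Z_t)$ is $dt\otimes d\bp$-a.e.\ equal to a Borel function of $(t,X_t)$. It
remains to pass to all $t$ simultaneously. We have
$G(t,X_t,Y_t,Z_t)=F(t,X_t)$ a.e.\ for some bounded Borel $F$. Put
$\varsigma(t,x)=\E[\phi(X^{t,x}_T)+\int_t^TF(s,X^{t,x}_s)\,ds]$, which is bounded
and Borel. The strong Markov property gives $Y_\tau=\varsigma(\tau,X_\tau)$
a.s.\ for every stopping time $\tau\le T$. Both processes are optional, so they
are indistinguishable by the section theorem \cite[Chapter IV, \S5]{RY}.
\end{proof}

\begin{theorem}\label{th:exist}
Under (A1)--(A3), for every $x_0\in\R^m$, the system \eqref{bsde} has a solution
satisfying \eqref{markov}.
\end{theorem}

\begin{proof}
We solve the equation for $\bY^i=e^{Y^i}$ and $\bZ^i=\bY^iZ^i$, and then take
logarithms.

\paragraph{\emph{Step 1.}} \textit{Exponential transform and approximation.}

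On the open set $D=(0,\infty)^2\times\R^{2m}$ define
\[
G^i(t,x,y,z)=y^iH_i^*\big(t,x,z^1/y^1,z^2/y^2\big),
\]
and set $G^i=0$ for $(y,z)\notin D$. This function is continuous in $(y,z)$ on
$D$, and by \eqref{growth},
\[
|G^i(t,x,y,z)|\le\ell^i(x,y,z):=K(1+|x|)|z^i|+Kw(x)|y^i| .
\]
Multiply $G^i$ by the indicator of $\{|x|\le n,\ |(y,z)|\le n\}$, and convolve
the product in $(y,z)$ with a smooth probability density supported in the ball
of radius $1/n$. Call the result $\tilde G^{in}$, and put
$G^{in}=(-\ell^i)\vee(\tilde G^{in}\wedge\ell^i)$. Then:
\begin{itemize}
\item[(a)] $G^{in}$ is Borel and bounded, vanishes for $|x|>n$, and is Lipschitz
in $(y,z)$ uniformly in $(t,x)$;
\item[(b)] $|G^{in}|\le\ell^i$;
\item[(c)] for each $(t,x)$, $G^{in}(t,x,\cdot)\to G^i(t,x,\cdot)$ uniformly on
compact subsets of $D$.
\end{itemize}
Indeed, $\tilde G^{in}$ has properties (a) and (c). The truncation preserves
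them, because $\ell^i$ is uniformly Lipschitz in $(y,z)$ for $|x|\le n$ and
$|G^i|\le\ell^i$.

Lemma~\ref{lem:lip} provides $(\bY^n,\bZ^n)=(\bY^{in},\bZ^{in})_{i=1,2}$, with
$\bY^{in}_t=\varsigma^{in}(t,X_t)$ bounded and $\bZ^{in}\in\cl^2$, such that
\begin{equation}\label{approx}
\bY^{in}_t=e^{g^i(X_T)\wedge n}+\int_t^TF^{in}_s\,ds-\int_t^T\bZ^{in}_s\,dB_s,
\qquad F^{in}_s:=G^{in}(s,X_s,\bY^n_s,\bZ^n_s).
\end{equation}

\paragraph{\emph{Step 2.}} \textit{Uniform estimates.}

Fix $i$ and $n$. With the convention $0/0=0$, let
\[
\rho_t=\frac{F^{in}_t}{\ell^i(X_t,\bY^n_t,\bZ^n_t)},\qquad
\beta_t=\rho_tK(1+|X_t|)\frac{(\bZ^{in}_t)^\top}{|\bZ^{in}_t|},\qquad
\alpha_t=\rho_tKw(X_t)\frac{\bY^{in}_t}{|\bY^{in}_t|}.
\]
By (b), $|\rho_t|\le1$ and $F^{in}_t=\bZ^{in}_t\beta_t+\alpha_t\bY^{in}_t$. In
particular $\beta$ satisfies \eqref{beta}. By (a), $\alpha$ is bounded. Thus
$\bY^{in}_t\exp(\int_0^t\alpha_s\,ds)$ is a bounded $\bp^\beta$-local
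martingale, and
\[
\bY^{in}_t=\E^\beta\Big[\exp\Big\{g^i(X_T)\wedge n+\int_t^T\alpha_s\,ds\Big\}
\,\Big|\,\cf_t\Big].
\]
The exponent has absolute value at most $\lambda\Lambda_t$, where
$\lambda=K(1+T)$. Put $c=C_\lambda$. Lemma~\ref{lem:moment} and Jensen's
inequality
$\E^\beta[e^{-\lambda\Lambda_t}|\cf_t]\ge1/\E^\beta[e^{\lambda\Lambda_t}|\cf_t]$
give
\begin{equation}\label{bound}
e^{-cw(X_t)}\le\bY^{in}_t\le e^{cw(X_t)} .
\end{equation}
By continuity this holds a.s.\ for all $t$. Truncating $\varsigma^{in}$
therefore leaves the process $\varsigma^{in}(t,X_t)$ unchanged, and we may
assume that $e^{-cw}\le\varsigma^{in}\le e^{cw}$ everywhere.

The random variable $R=(1+2K)\Lambda_0e^{c\Lambda_0}$ has moments of all orders
by Lemma~\ref{lem:moment}. Since $1+|x|\le2w(x)$, it follows from (b) and
\eqref{bound} that $\bY^{in}\le R$ and $|F^{in}|\le R(1+|\bZ^{in}|)$. It\^o's
formula for $(\bY^{in})^2$ yields
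\[
\|\bZ^{in}\|_2^2\le\E[R^2]+2\,\E\int_0^TR^2(1+|\bZ^{in}_t|)\,dt
\le\E\big[(1+2T)R^2+2TR^4\big]+\frac12\|\bZ^{in}\|_2^2 .
\]
So $(\bZ^{in})_n$ is bounded in $\cl^2$. By H\"older's inequality with
$\frac16+\frac12=\frac23$,
\begin{equation}\label{Fbound}
\sup_n\|F^{in}\|_{3/2}<\infty .
\end{equation}

\paragraph{\emph{Step 3.}} \textit{Passage to the limit.}

Lemma~\ref{lem:compact} now applies. Along a subsequence, $\bY^{in}$ converges
in $\cl^3$ to some $\bY^i$, for $i=1,2$. The terminal values in \eqref{approx}
converge to $e^{g^i(X_T)}$ in $L^2(\bp)$. It\^o's formula for
$(\bY^{in}-\bY^{ik})^2$ and \eqref{Fbound} show that, as $n,k\to\infty$,
\[
\|\bZ^{in}-\bZ^{ik}\|_2^2\le\E|\bY^{in}_T-\bY^{ik}_T|^2
+2\,\|\bY^{in}-\bY^{ik}\|_3\,\|F^{in}-F^{ik}\|_{3/2}\longrightarrow0 .
\]
Hence $\bZ^{in}$ converges in $\cl^2$ to some $\bZ^i$. Along a further
subsequence, $(\bY^n,\bZ^n)\to(\bY,\bZ)$ $dt\otimes d\bp$-a.e., and the limit
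lies in $D$ by \eqref{bound}. By (c) and the continuity of $G^i$ on $D$,
\[
F^{in}_t\longrightarrow G^i(t,X_t,\bY_t,\bZ_t)\qquad dt\otimes d\bp\text{-a.e.}
\]
By \eqref{Fbound}, this convergence also holds in $\cl^1$.

Consequently, using Doob's inequality for the stochastic integral, the
right-hand side of \eqref{approx} converges uniformly in $t$, in probability.
Along a last subsequence, $\bY^{in}$ converges uniformly on $[0,T]$ a.s. The
limit is continuous, adapted and a.e.\ equal to $\bY^i$, and we take it as our
version of $\bY^i$. It satisfies \eqref{bound} for all $t$, and
\begin{equation}\label{expbsde}
\bY^i_t=e^{g^i(X_T)}+\int_t^TG^i(s,X_s,\bY_s,\bZ_s)\,ds-\int_t^T\bZ^i_s\,dB_s,
\qquad t\le T .
\end{equation}

\paragraph{\emph{Step 4.}} \textit{Return to the system \eqref{bsde}.}

Set $Y^i=\ln\bY^i$ and $Z^i=\bZ^i/\bY^i$. Since $\bY^i\ge e^{-c\Lambda_0}$, we
have $\int_0^T|Z^i_t|^2dt<\infty$ a.s. It\^o's formula turns \eqref{expbsde}
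into \eqref{bsde}. Finally, let $\varpi^i=\limsup_n\ln\varsigma^{in}$ along the
last subsequence. This function is Borel and $|\varpi^i|\le cw$. By the uniform
convergence in Step 3, a.s.\ $Y^i_t=\varpi^i(t,X_t)$ for all $t\le T$. This is
\eqref{markov}.
\end{proof}

Theorems~\ref{th:nash} and~\ref{th:exist} together give the result on the game.

\begin{corollary}
Under (A1)--(A3), the game has a Nash equilibrium point for every initial state
$x_0\in\R^m$.
\end{corollary}

\begin{remark}\label{rem:ext}
The proof of Theorem~\ref{th:exist} uses only three properties of the $H_i^*$:
they are Borel, they are continuous in $z$, and they satisfy \eqref{growth}. The
number of players plays no role in either theorem, so both hold for any finite
number of players under the corresponding form of (A1)--(A3). For a risk
parameter $\theta\ne0$, replace $h_i$, $g^i$ and $H_i^*(t,x,z)$ by $\theta h_i$,
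$\theta g^i$ and $\theta H_i^*(t,x,z/\theta)$, and evaluate $(u^*,v^*)$ at
$z/\theta$. The drift of $S$ in the proof of Theorem~\ref{th:nash} then has the
sign of $\theta$, and one obtains a Nash equilibrium point for the certainty
equivalents $\theta^{-1}\ln J^i$.
\end{remark}

\end{document}
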